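# The Counting Estimator of Agents' Behaviors: A Short Proof of Consistency When the Vote Settles

Claude

*Autonomous unpublished manuscript*

***Abstract*—Marano and Willett profile N conditionally independent agents, observed at T independent instants, by guessing a hidden network status through a plurality vote and then counting frequencies. They state that this estimator is strongly consistent when N and T diverge in either order. We give a short, complete proof that covers both orders, and every joint growth of N and T, with one inequality and the strong law of large numbers. We assume that the vote is almost surely correct for all large N, which we verify for identical agents and under explicit margin conditions. This assumption loses nothing: the original statement is false without it, and holds (with its inner limits existing) exactly when it is met. We also derive the two one-sided limits and correct a variance formula.**

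## I. Introduction

A group of N agents reacts to a network status that is redrawn at each of T instants. An analyzer sees the actions but not the status, and wants the law of each agent's action under each status. In crowdsourcing this is the model of Dawid and Skene [2], usually fitted by expectation maximization. Marano and Willett [1] study a cheaper method: label each instant by a plurality vote, and compute empirical frequencies as if the labels were true.

Their main conclusion [1, Theorem 3] is that both iterated limits of the estimator equal the true law. The proof sketched there treats the two orders separately. For one order it expands a conditional probability over the hidden status, and invokes convergence of the vote twice, once after conditioning on the action of the agent being profiled. For the other order it passes through a separate theorem. Full proofs are deferred to a journal version, which we have not seen.

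Our proof rests on the remark that *a wrong label changes a count by at most one*. This holds for every realization, so the dependence between an agent's action and the vote never has to be examined. No expansion over the status is needed, and the two orders are not distinguished. The conclusion is also stronger, since N and T may diverge together at any relative speed.

The statement in [1] needs one repair. It assumes only that each agent leans toward the true status. This does not make the vote converge, and Sect. IV gives a counterexample to the theorem as printed. We assume that the vote settles on the true status, give explicit conditions for this, and prove that it is necessary. Every true instance of the original theorem is therefore covered.

Several ingredients are known. Controlling a convergent sequence by its worst behavior after a fixed index, and then averaging, is the device behind the ergodic theorems of Maker [3] and Breiman [4]. We use the idea but not their theorems. Convergence of the vote is a form of Condorcet's jury theorem. Its failure for nearly fair voters is due to Paroush [5], see also [6], and our counterexample is of that type. Exponential error bounds for plurality voting appear in [7], and a recent multiclass jury theorem in [8]. The closest result on estimating the agents' laws from inferred labels is [9]. It concerns a different algorithm and takes N at least logarithmic in T, so that all labels are correct with high probability. Here some labels may be wrong at every stage.

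Section II describes the model and Sect. III states the results. Section IV contains examples and Sect. V concludes. Complete proofs are in Appendix A.

## II. Problem Setting

Let $\mathcal H$ and $\mathcal X$ be finite sets of statuses and actions, with $|\mathcal H|\ge2$. At time $t$ the status is $H_t$, with $\pi_j:=\mathbb P(H_t=j)>0$. Given $H_t$, the actions $X_{1,t},X_{2,t},\dots$ are independent, with

$$p_{i,j}(x):=\mathbb P(X_{i,t}=x\mid H_t=j)>0. \tag{1}$$

We call $(H_t,X_{1,t},X_{2,t},\dots)$ the $t$-th *column*. The columns are independent and identically distributed (i.i.d.). The analyzer observes $X_{i,t}$ for $i\le N$ and $t\le T$.

For $B\subseteq\mathcal X$ write $p_{i,j}(B):=\sum_{x\in B}p_{i,j}(x)$. A known partition $\{\mathcal X_j\}_{j\in\mathcal H}$ of $\mathcal X$ turns actions into votes. As in [1], we assume throughout that

$$p_{i,j}(\mathcal X_j)>p_{i,j}(\mathcal X_k)\qquad\text{for all } i \text{ and all } k\ne j. \tag{2}$$

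In particular, no $\mathcal X_j$ is empty. The cumulative margin of the first N agents is

$$\Gamma_N:=\min_{h\ne k}\ \sum_{l=1}^N\big[p_{l,h}(\mathcal X_h)-p_{l,h}(\mathcal X_k)\big]>0. \tag{3}$$

## III. The Estimator and its Limits

Let $\mathcal I(\cdot)$ denote an indicator and $C_t(j;N):=\sum_{l\le N}\mathcal I(X_{l,t}\in\mathcal X_j)$. For $i\le N$, the estimator of [1] is given by

$$\hat H_t(N)\in\arg\max_{j\in\mathcal H}C_t(j;N), \tag{4}$$

$$\hat P_{i,j}(x):=\frac{\sum_{t\le T}\mathcal I\big(X_{i,t}=x,\ \hat H_t(N)=j\big)}{\sum_{t\le T}\mathcal I\big(\hat H_t(N)=j\big)}, \tag{5}$$

with value $1/|\mathcal X|$ if the denominator vanishes. Ties in (4) are broken uniformly at random. The tie-breaking variables are independent of the statuses and actions, are i.i.d. in $t$, and are regarded as part of the columns. Their dependence across different N is arbitrary.

Let $P^*_{i,j}(x)$ be the *oracle* estimator, defined in the same way with $H_t$ in place of $\hat H_t(N)$. We say that *the vote settles* if

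$$\mathbb P\big(\hat H_1(N)=H_1\ \text{for all sufficiently large }N\big)=1. \tag{S}$$

For a vector $\boldsymbol y$ of N actions, put $w_j(\boldsymbol y)=1/r$ if $j$ is one of exactly $r$ statuses with the most votes, and $w_j(\boldsymbol y)=0$ if $j$ does not have the most votes. Let $q_h(\boldsymbol y):=\prod_{l\le N}p_{l,h}(y_l)$. For a vector $\boldsymbol z$ of actions of the $N-1$ agents other than $i$, let $q_h(\boldsymbol z)$ be the same product without the factor $l=i$.

The theorems are numbered as in [1]. They hold for all $i,j,x$, and limits of random variables are almost sure (a.s.).

**Theorem 1:** For fixed $N\ge i$,

$$\lim_{T\to\infty}\hat P_{i,j}(x)=\frac{\sum_h\pi_h\,p_{i,h}(x)\sum_{\boldsymbol z}w_j(x,\boldsymbol z)\,q_h(\boldsymbol z)}{\sum_h\pi_h\sum_{\boldsymbol y}w_j(\boldsymbol y)\,q_h(\boldsymbol y)}. \tag{6}$$

If the agents are identical, the inner sums may be taken over histograms $(k_a)_{a\in\mathcal X}$, with $q_h$ replaced by

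$$n!\prod_{a\in\mathcal X}\frac{p_{i,h}(a)^{k_a}}{k_a!}, \tag{7}$$

where $n=\sum_a k_a$ is $N-1$ in the numerator and $N$ in the denominator. □

**Theorem 2:** Assume (S) and fix T. As $N\to\infty$, $\hat P_{i,j}(x)\to P^*_{i,j}(x)$ a.s., and all moments of positive integer order converge. With $p=p_{i,j}(x)$, $u=1-\pi_j$ and $b=1/|\mathcal X|-p$,

$$\mathbb E\big[P^*_{i,j}(x)\big]=p+b\,u^T, \tag{8}$$

$$\mathrm{VAR}\big[P^*_{i,j}(x)\big]=p(1-p)\sum_{k=1}^T\frac{u^{T-k}-u^T}{k}+b^2u^T(1-u^T). \tag{9}$$

□

**Theorem 3 (main result):** Assume (S). Then

$$\lim_{N,T\to\infty}\hat P_{i,j}(x)=\lim_{N\to\infty}\lim_{T\to\infty}\hat P_{i,j}(x)=\lim_{T\to\infty}\lim_{N\to\infty}\hat P_{i,j}(x)=p_{i,j}(x), \tag{10}$$

where the first limit is taken as $\min(N,T)\to\infty$. □

**Proposition 1:**

(a) Condition (S) holds if $\liminf_N\Gamma_N/N>0$, and in particular for identical agents. More generally, it holds if $\sum_N e^{-\Gamma_N^2/(2N)}<\infty$.

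(b) If, for $T=1$, the limit $\lim_{N\to\infty}\hat P_{i,j}(x)$ exists a.s. for all $i,j,x$, then (S) holds. □

### A. Discussion

The statement of [1, Theorem 3] presupposes that $\lim_{N\to\infty}\hat P_{i,j}(x)$ exists for each fixed T, as asserted in [1, Theorem 2]. By Proposition 1(b), this existence already forces (S). Thus, *under (2) alone, the original theorem is true whenever its inner limits exist*, and they all exist exactly when the vote settles.

For agents with a positive average margin, the whole path from the model to (10) consists of the first paragraph of the proof of Proposition 1 and the proof of Theorem 3. The only limit theorem on that path is the strong law, applied over agents and then over time. Formulas (6)–(9) are not used, and Proposition 1(b) serves only to show that no generality is lost.

Two formulas of [1] are adjusted above. The multinomial weight (7) is the probability of a histogram, not of an individual vector. The last term of (9), which comes from the event that status $j$ never occurs, is missing from [1, Eq. (10)].

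## IV. Examples

*Identical agents.* In the experiments of [1] there are three statuses. Each agent names the true one with probability $\alpha>1/3$ and each other one with probability $(1-\alpha)/2$. Then $\Gamma_N=N(3\alpha-1)/2$, and Theorem 3 applies.

In the remaining examples $\mathcal H=\mathcal X=\{1,2\}$, $\mathcal X_j=\{j\}$, and $\pi$ is uniform.

*Slowly vanishing margins.* Let $p_{l,j}(j)=\frac12+\frac14l^{-\beta}$ with $0<\beta<\frac12$. Then $\Gamma_N^2/(2N)\ge N^{1-2\beta}/8$. The series in Proposition 1(a) converges, so Theorem 3 applies although the margins tend to zero.

*Failure under (2) alone.* Let $p_{l,j}(j)=\frac12+4^{-l}$, which satisfies (1) and (2). We may realize each agent $l\ge2$ as independently copying the status with probability $2\cdot4^{-l}$ and tossing a fair coin otherwise. The probability that any of them copies, in a given column, is at most $\sum_{l\ge2}2\cdot4^{-l}=1/6$.

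Given that none copies, consider the number of agents $2,\dots,N$ who agree with agent 1, minus the number who disagree. This is a simple symmetric random walk $R_{N-1}$. The vote can agree with agent 1 only if $R_{N-1}\ge-1$, an event whose probability tends to $1/2$. By the symmetry of the two statuses,

$$\lim_{T\to\infty}\hat P_{1,1}(1)=\mathbb P\big(X_{1,1}=1\mid\hat H_1(N)=1\big)=\mathbb P\big(X_{1,1}=\hat H_1(N)\big).$$

Therefore

$$\limsup_{N\to\infty}\lim_{T\to\infty}\hat P_{1,1}(1)\le\tfrac12+\tfrac16<\tfrac34=p_{1,1}(1).$$

*The variance.* For $T=1$ and $p=3/4$, the oracle takes the values $0,\frac12,1$ with probabilities $\frac18,\frac12,\frac38$. Its variance is $7/64$, in agreement with (9). The expression in [1] gives $6/64$.

## V. Summary

When the vote settles, the counting estimator is strongly consistent however N and T diverge. Its counts differ from those of the oracle by at most the number of unsettled columns, and the strong law makes the fraction of such columns small. Settling follows from a positive average margin, and is necessary for the inner limits of the original theorem to exist.

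## Appendix A: Proofs

We use the strong law in the following form [10]: if $S_n$ is the sum of the first $n$ terms of an independent, uniformly bounded sequence, then $(S_n-\mathbb ES_n)/n\to0$ a.s.

Fix $i$ and $j$. For $B\subseteq\mathcal X$ and $N\ge i$, put

$$F_{N,T}(B):=\frac1T\sum_{t\le T}\mathcal I\big(X_{i,t}\in B,\ \hat H_t(N)=j\big),$$

and let $F^*_T(B)$ be the same average with $H_t$ in place of $\hat H_t(N)$. Then $\hat P_{i,j}(x)=F_{N,T}(\{x\})/F_{N,T}(\mathcal X)$ whenever the denominator is positive.

Let $L_t$ be the least $M$ such that $\hat H_t(N)=H_t$ for all $N\ge M$, with $L_t=\infty$ if there is none. The $L_t$ are i.i.d., and (S) says that they are a.s. finite.

### Proof of Theorem 1

A unanimous vote for $j$ has positive probability, so $\mathbb P(\hat H_1(N)=j)>0$. By the strong law,

$$\lim_{T\to\infty}\hat P_{i,j}(x)=\frac{\mathbb P\big(X_{i,1}=x,\ \hat H_1(N)=j\big)}{\mathbb P\big(\hat H_1(N)=j\big)}.$$

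The event that the status is $h$, the actions are $\boldsymbol y$, and the label is $j$ has probability $\pi_hq_h(\boldsymbol y)w_j(\boldsymbol y)$. Summing gives (6). The weight $w_j$ depends only on the histogram of its argument, and for identical agents so does $q_h$. Grouping vectors by histogram gives (7). ∎

### Proof of Theorem 2

For $N\ge\max(i,L_1,\dots,L_T)$ all labels are correct, so $\hat P_{i,j}(x)=P^*_{i,j}(x)$. This proves a.s. convergence.

The moments converge because the estimators lie in $[0,1]$. Let $K:=\sum_{t\le T}\mathcal I(H_t=j)$, which is binomial with parameters $(T,\pi_j)$. Given $K\ge1$, the oracle is an average of $K$ independent Bernoulli($p$) variables. Given $K=0$, it equals $p+b$. Its conditional mean is thus $p+b\,\mathcal I(K=0)$, which gives (8). The law of total variance gives

$$\mathrm{VAR}\big[P^*_{i,j}(x)\big]=p(1-p)\,\mathbb E[K^{-1};K\ge1]+b^2u^T(1-u^T).$$

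Finally, integrate the generating function of $K$, as in [11], and substitute $v=u+\pi_js$:

$$\mathbb E[K^{-1};K\ge1]=\int_0^1\frac{(u+\pi_js)^T-u^T}{s}\,ds=\int_u^1\sum_{k=1}^Tu^{T-k}v^{k-1}\,dv=\sum_{k=1}^T\frac{u^{T-k}-u^T}{k}.$$

This proves (9). ∎

### Proof of Theorem 3

If $N\ge M$, a column with $L_t\le M$ contributes equally to $F_{N,T}(B)$ and $F^*_T(B)$. Hence

$$\big|F_{N,T}(B)-F^*_T(B)\big|\le\frac1T\sum_{t\le T}\mathcal I(L_t>M)\qquad\text{for all }N\ge M. \tag{A.1}$$

Neither $F^*_T(B)$ nor the right side involves N. By the strong law, a.s. they tend to $\pi_jp_{i,j}(B)$ and $\mathbb P(L_1>M)$, simultaneously for the countably many pairs $(B,M)$. So, a.s., for every $M$,

$$\limsup_{N,T\to\infty}\big|F_{N,T}(B)-\pi_jp_{i,j}(B)\big|\le\mathbb P(L_1>M).$$

By (S), the bound tends to zero as $M\to\infty$. Taking $B=\{x\}$ and $B=\mathcal X$ and dividing gives $\lim_{N,T\to\infty}\hat P_{i,j}(x)=p_{i,j}(x)$.

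An iterated limit equals the double limit whenever its inner limits exist. Here they all exist a.s. For fixed N this is the strong law, since $\mathbb P(\hat H_1(N)=j)>0$. For fixed T the estimator is constant once $N\ge\max_{t\le T}L_t$. ∎

### Proof of Proposition 1

*Part (a).* Condition on $H_1=h$ and fix $k\ne h$. The lead $S_N:=C_1(h;N)-C_1(k;N)$ is the sum over $l\le N$ of the independent variables

$$Y_l:=\mathcal I(X_{l,1}\in\mathcal X_h)-\mathcal I(X_{l,1}\in\mathcal X_k)\in\{-1,0,1\},$$

and $\mathbb ES_N\ge\Gamma_N$. If $\liminf_N\Gamma_N/N>0$, the strong law gives $S_N>0$ for all large N, a.s. There are finitely many pairs $(h,k)$, so (S) follows.

For the second condition, use Hoeffding's inequality [12]: a sum of N independent variables in $[-1,1]$ falls at least $a>0$ below its mean with probability at most $e^{-a^2/(2N)}$. Thus $\mathbb P(S_N\le0)\le e^{-\Gamma_N^2/(2N)}$, and the Borel–Cantelli lemma again gives $S_N>0$ for all large N.

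*Part (b).* For $T=1$, the estimator $\hat P_{i,j}(x)$ lies in $\{0,1\}$ if $\hat H_1(N)=j$, and equals $1/|\mathcal X|\notin\{0,1\}$ otherwise. Its convergence for every $j$ therefore forces $\hat H_1(N)$ to be eventually constant, a.s. We must show that the constant is $H_1$.

Condition on $H_1=h$, fix $k\ne h$, and keep the notation of part (a). By (2), $\mathbb EY_l>0$ and $\mathbb P(Y_l=1)\ge1/|\mathcal H|$. By the second Borel–Cantelli lemma, $Y_l=1$ infinitely often, so a.s. $S_N$ has no finite limit.

For an integer $m\ge1$, let $\tau$ be the first N with $S_N=m$. Then $m-S_{\min(N,\tau)}$ is a nonnegative supermartingale, and hence has a finite limit a.s. [10]. It follows that $\tau<\infty$ a.s. Since this holds for every $m$, we have $S_N>0$ infinitely often, and $\hat H_1(N)\ne k$ at each such N. The eventual constant is therefore $h$. ∎

## References

[1] S. Marano and P. Willett, "A simple counting estimator of network agents' behaviors: Asymptotics," in *Proc. European Signal Processing Conf. (EUSIPCO)*, 2016.

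[2] A. P. Dawid and A. M. Skene, "Maximum likelihood estimation of observer error-rates using the EM algorithm," *Appl. Statist.*, vol. 28, no. 1, pp. 20–28, 1979.

[3] P. T. Maker, "The ergodic theorem for a sequence of functions," *Duke Math. J.*, vol. 6, pp. 27–30, 1940.

[4] L. Breiman, "The individual ergodic theorem of information theory," *Ann. Math. Statist.*, vol. 28, pp. 809–811, 1957.

[5] J. Paroush, "Stay away from fair coins: A Condorcet jury theorem," *Soc. Choice Welf.*, vol. 15, pp. 15–20, 1998.

[6] D. Berend and J. Paroush, "When is Condorcet's jury theorem valid?" *Soc. Choice Welf.*, vol. 15, pp. 481–488, 1998.

[7] H. Li and B. Yu, "Error rate bounds and iterative weighted majority voting for crowdsourcing," arXiv:1411.4086, 2014.

[8] G. Singer, S. Gruffaz, O. Vo Van, N. Vayatis, and A. Kalogeratos, "A model for imbalanced label aggregation: A focus on minority-class detection," arXiv:2607.24622, 2026.

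[9] Y. Zhang, X. Chen, D. Zhou, and M. I. Jordan, "Spectral methods meet EM: A provably optimal algorithm for crowdsourcing," arXiv:1406.3824, 2014.

[10] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge Univ. Press, 2019.

[11] M. T. Chao and W. E. Strawderman, "Negative moments of positive random variables," *J. Amer. Statist. Assoc.*, vol. 67, pp. 429–431, 1972.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
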